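\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{The}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Prop}{Proposition}[section]
\newtheorem{Rem}{Remark}[section]
\newenvironment{proof}[1]{\medskip\noindent\textbf{Proof} \emph{#1}\par\noindent}{\hfill$\Box$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Transformation regression between variables that are never jointly observed: two groups determine the scale of the response}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When measurements are destructive, a response $Y$ and its predictors $X$ are recorded on different units, which share only a group label. A linear regression can then be recovered from the group means under a rank condition. We show that the same condition identifies the model $H(Y)=\beta^\top X+\epsilon$, in which the increasing function $H$ and the error distribution are both unknown, provided that $X$ is bounded and the error is smooth and light-tailed. The proof rests on a rigidity theorem: an increasing map that carries two Gaussian location mixtures to Gaussian location mixtures is affine, unless both are entire distortions of one distribution function. This holds in a larger class defined by a cubic growth condition, where the exceptions are characterized exactly and the exponent three is sharp. When the error distribution is known, as in the Cox, proportional odds and normal transformation models, two generic groups identify any number of coefficients. We construct an estimator that allows for censoring and attains the semiparametric efficiency bound, and we prove that a stratified bootstrap is consistent for it.
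\end{abstract}

\section{Introduction}

In many preclinical experiments an animal must be sacrificed for a measurement to be taken. A molecular marker $X$ and a clinical outcome $Y$ then come from separate cohorts, and their only connection is a categorical variable $G$, such as the dose or the time since treatment. \citet{ABC} study this design for radiation-induced lung injury. Assuming that one linear regression holds in all groups, they identify its coefficients from the group means and justify a stratified bootstrap. They point out that linearity excludes outcomes of major interest, survival times in particular, and leave nonlinear models open.

The usual remedy is to assume linearity only after an unknown increasing transformation of the response. This covers the model of \citet{BC} as well as the proportional hazards and proportional odds models. With paired data and a continuous covariate, both the transformation and the error distribution can be left unspecified \citep{Ridder,Horowitz,CKK}. The arguments use the conditional distribution of $Y$ given $X$, which is precisely what separate cohorts do not provide. Group means are no longer enough either, since we do not know on which scale to compute them.

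The work on unlinked data that we are aware of mostly takes that scale as given. This is so for two-sample instrumental variables \citep{AK}, for their extension to many environments \citep{Schur}, and for the bounds of \citet{DGM}. It is also so for unlinked monotone regression \citep{CS,RW,BDD} and unlinked linear regression \citep{AB,BSS}, where there is a single group and the error distribution must be known or estimated from other data. For event data, \citet{PS} relate aggregate disease rates to covariate surveys. \citet{Phillippo} integrate a survival likelihood, with a parametric or spline baseline, over the covariate distribution, and combine it with linked data from other studies. Neither work addresses whether a fixed number of groups determines an unrestricted transformation.

We show that two groups determine it. Any single continuous distribution can be made Gaussian by a change of scale. For two distributions, however, there is at most one scale, up to affine maps, on which both have a Gaussian component, apart from an explicit family of exceptions (Theorem~\ref{th:rigid}). No exception occurs when the regression function is bounded below and the error has a light left tail (Theorem~\ref{th:scale}). It follows that the rank condition of the linear model identifies the conditional distribution of $Y$ given $X$ when neither the transformation nor the error distribution is known (Theorem~\ref{th:reg}). For a known error distribution we obtain efficient estimation at the rate $\sqrt n$ and bootstrap confidence intervals (Theorem~\ref{th:eff} and Proposition~\ref{pr:boot}). These results include Cox regression with censored survival times that are never observed together with their predictors.

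Identification is proved by factoring entire functions under composition, following \citet{Polya}; a related construction of common factors appears in \citet{ER}. Growth conditions on entire functions were used in a different way by \citet{GLL} for deconvolution with unknown noise. Our estimator extends the least squares fit of an empirical ROC curve of \citet{HT}.

\section{Identification approaches}\label{sec:id}

Let $Y$ take values in an open interval, let $X\in\R^d$ and let $G\in\{1,\ldots,K\}$, with $K\ge2$. We suppose that
\begin{equation}\label{model}
H(Y)=m(X)+\epsilon ,
\end{equation}
where $H$ is an increasing homeomorphism onto $\R$, and $\epsilon$ is independent of $(X,G)$ with distribution function $F_\epsilon$. Given $G=k$, we write $P_k$ for the law of $X$, $\mu_k$ for the law of $m(X)$, and $F_{Y,k}$ and $F_k$ for the distribution functions of $Y$ and $H(Y)$. Thus $F_k=F_\epsilon*\mu_k$ and $F_{Y,k}=F_k\circ H$.

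The data reveal the $P_k$, and the $F_{Y,k}$ on an interval $I$ of positive length, which may be short because of censoring. They therefore reveal an arc of the \emph{P--P curve} $\{(F_1(z),F_2(z)):z\in\R\}$, which is the ROC curve up to a reflection and does not depend on $H$.

\subsection{Uniqueness of the scale}

Let $\cE_\rho$ be the set of distribution functions that extend to entire functions satisfying, for some $C$,
\[
|F(x+iy)|\le C\exp(C|y|^\rho),\qquad x,y\in\R ,
\]
and put $\cE=\cE_3$. Members of $\cE$ are strictly increasing on $\R$. The class is stable under affine changes of variable and under convolution with any probability measure. By Fourier inversion it contains every law whose characteristic function is $O(e^{-c|t|^{3/2}})$ for some $c>0$. In particular it contains every Gaussian location mixture, whatever the mixing distribution. We write $M(R,A)=\max_{|z|=R}|A(z)|$.

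\begin{The}\label{th:rigid}
For $F_1,F_2\in\cE$, the following statements are equivalent.
\begin{enumerate}
\item[(i)] There is a non-affine increasing homeomorphism $h$ of $\R$ such that $F_1\circ h$ and $F_2\circ h$ belong to $\cE$.
\item[(ii)] There are entire functions $A_1,A_2$ and an entire distribution function $p$ such that $F_1=A_1\circ p$ and $F_2=A_2\circ p$.
\item[(iii)] The P--P curve is $\{(A_1(u),A_2(u)):0<u<1\}$, where each $A_k$ is entire, is an increasing bijection of $[0,1]$, and satisfies $\log M(R,A_k)=O(\log^3R)$.
\end{enumerate}
If these statements fail, every pair $\wt F_1,\wt F_2\in\cE$ whose P--P curve shares an arc with that of $F_1,F_2$ satisfies $\wt F_k(az+b)=F_k(z)$ for $k=1,2$ and all $z$, for some $a>0$ and $b\in\R$.
\end{The}

The exceptions include $F_1=F_2$, and also $F_2=F_1^2$, where the second group is distributed as the maximum of two draws from the first. The exponent in the definition of $\cE$ cannot be increased.

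\begin{Prop}\label{pr:sharp}
For every $\rho>3$ there are $F_1,F_2\in\cE$ for which (ii) fails, although $F_1(z^3)$ and $F_2(z^3)$ belong to $\cE_\rho$.
\end{Prop}

\subsection{Unknown error distribution}

We use two hypotheses, the first of which is that of \citet{ABC}:
\begin{align*}
\bH_1\quad&\text{the $K\times(d+1)$ matrix with rows $(1,\E(X\mid G=k)^\top)$ has rank $d+1$;}\\
\bH_2\quad&F_\epsilon\in\cE\text{ and }\E e^{-\lambda\epsilon}<\infty\text{ for all }\lambda>0.
\end{align*}
For example, $\bH_2$ holds if $\epsilon$ is the sum of an arbitrary sub-Gaussian variable and an independent Gaussian variable of unknown positive variance. We call a second model $(\wt H,\wt m,F_{\wt\epsilon})$ of the form \eqref{model} \emph{compatible} if, with the same $P_k$, it gives the same $F_{Y,k}$ on $I$.

\begin{The}\label{th:scale}
Suppose that $\bH_2$ holds, that $m(X)$ is bounded below and that $\mu_1\ne\mu_2$. Then the statements of Theorem~\ref{th:rigid} fail for $F_1,F_2$. For every compatible model with $F_{\wt\epsilon}\in\cE$ there are $a>0$ and $b\in\R$ such that $\wt H=aH+b$ on $I$, and $\wt m(X)+\wt\epsilon$ has the law of $a(m(X)+\epsilon)+b$ in every group.
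\end{The}

No form is imposed on $m$ in this statement. For a linear predictor the whole model is recovered, up to the unavoidable choice of origin and unit for $H$.

\begin{The}\label{th:reg}
Suppose that $m(x)=\beta^\top x$, that $X$ is bounded, and that $\bH_1$ and $\bH_2$ hold. Consider a compatible model with $\wt m(x)=\wt\beta^\top x$ and $F_{\wt\epsilon}\in\cE$. If $\beta=0$, then $\wt\beta=0$. Otherwise there are $a>0$ and $b\in\R$ such that
\[
\wt H=aH+b\ \text{ on }I,\qquad \wt\beta=a\beta,\qquad \wt\epsilon\overset{d}{=}a\epsilon+b .
\]
In both cases $\mathbb P(Y\le y\mid X=x)$ is identified for all $y\in I$.
\end{The}

\begin{Rem}
Some growth restriction is needed, even for paired data. Let $X=G-1\in\{0,1\}$ and $\beta=1$, let $F_\epsilon=\Phi$ be standard normal, and put $h(z)=z+\sin(2\pi z)/10$. Since $h(z-1)=h(z)-1$, the transformation $h^{-1}\circ H$ and the error distribution $\Phi\circ h$ give a compatible model. The function $\Phi\circ h$ is entire and bounded on every horizontal strip.
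\end{Rem}

\subsection{Known error distribution}\label{sec:known}

Now let $m(x)=\beta^\top x$ with $X$ bounded, and suppose:
\[
\bH_3\quad\text{$F_\epsilon$ is known, has a finite mean, and has a bounded, positive, real-analytic density $f_\epsilon$.}
\]
The choice $F_\epsilon(z)=1-\exp(-e^z)$ gives the Cox model, with cumulative baseline hazard $e^H$ and hazard ratio $e^{-\beta^\top x}$. Logistic errors give the proportional odds model. Define
\begin{equation}\label{psi}
F_k(z;\gamma)=\int F_\epsilon(z-\gamma^\top x)\,dP_k(x),\quad Q(\cdot\,;\gamma)=F_1(\cdot\,;\gamma)^{-1},\quad \psi_k(u;\gamma)=F_k(Q(u;\gamma);\gamma).
\end{equation}
The functions $\psi_k$ are analytic on $(0,1)\times\R^d$, and the model states that
\[
F_{Y,k}=\psi_k(F_{Y,1};\beta),\qquad H=Q(F_{Y,1};\beta).
\]
With $\nabla$ denoting the gradient in $\gamma$, we call $\beta$ \emph{regular} if
\begin{enumerate}
\item[(R1)] $\psi_k(\cdot\,;\gamma)=\psi_k(\cdot\,;\beta)$ for all $k$ only when $\gamma=\beta$;
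\item[(R2)] $\delta^\top\nabla\psi_k(\cdot\,;\beta)=0$ for all $k$ only when $\delta=0$.
\end{enumerate}
By analyticity, neither condition changes if $u$ is restricted to a subinterval.

\begin{Prop}\label{pr:regular}
Suppose that $\bH_3$ holds.
\begin{enumerate}
\item[(a)] Under $\bH_1$, the value $\beta=0$ is regular, and (R2) holds outside a closed Lebesgue-null set. If $\bH_2$ also holds, then (R1) holds for every $\beta$.
\item[(b)] Let $K=2$, let $\mathcal X\subset\R^d$ be compact with nonempty interior, and let $P_1$ be any law on $\mathcal X$. For all $P_2$ in a dense $G_\delta$ subset of the laws on $\mathcal X$, with the weak topology, every $\beta\ne0$ is regular.
\end{enumerate}
\end{Prop}

\section{Sampled data and estimators}\label{sec:est}

We keep $m(x)=\beta^\top x$ with $X$ bounded, and suppose that $\beta$ lies in a known compact set $\Theta$. Each group supplies two independent cohorts of $n$ independent units, and the groups are independent. The first cohort gives the empirical law $\wh P_k$ of $X$.

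In the second cohort the response is recorded within a window $I=[\tau_0,\tau_1]$ contained in its range, whose ends represent a detection limit and the end of follow-up. The response may also be censored by a variable $T>\tau_0$. Given $G=k$, this variable is independent of $Y$, has no atom in $I$, and exceeds $\tau_1$ with positive probability. We observe
\[
Z=\max\{\tau_0,\min(Y,T,\tau_1)\},\qquad \Delta=\mathbf 1\{Y\le\min(T,\tau_1)\},
\]
and denote by $\wh F_{Y,k}$ the Kaplan--Meier estimator on $I$.

\subsection{Minimum distance estimator}

Let $\wh Q$ and $\wh\psi_k$ be given by \eqref{psi} with $\wh P_k$ in place of $P_k$, and put
\[
\wh r_k(y;\gamma)=\wh F_{Y,k}(y)-\wh\psi_k(\wh F_{Y,1}(y);\gamma).
\]
The estimator $\wh\beta^D$ minimizes $\sum_{k\ge2}\int_I\wh r_k(y;\gamma)^2dy$ over $\Theta$, and $\wh H=\wh Q(\wh F_{Y,1};\wh\beta^D)$. When $F_\epsilon$ is unknown, we minimize jointly over $\gamma$ and over a set $\mathcal N$ of error distributions, and use the minimizer $\wh F_\epsilon$ in $\wh H$. All estimators may be defined arbitrarily on the event, of vanishing probability, where a required inverse does not exist.

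\subsection{Efficient estimator}

Suppose that $F_\epsilon$ is known. Let $J=J_n$ be a power of two with $J\to\infty$ and $J=O(\log n)$, and let $y_j=\tau_0+j(\tau_1-\tau_0)/J$. Vectors and matrices are indexed by pairs $(k,j)$ with $2\le k\le K$ and $0\le j\le J$. Let $\wh r(\gamma)$ have entries $\wh r_k(y_j;\gamma)$, let $\wh D$ have rows $\nabla\wh\psi_k(\wh F_{Y,1}(y_j);\wh\beta^D)^\top$, and let
\[
\wh\Omega_{(k,j),(l,i)}=\mathbf 1\{k=l\}\,\wh\Sigma_k(y_j,y_i)+\wh w_k(y_j)\wh w_l(y_i)\,\wh\Sigma_1(y_j,y_i).
\]
Here $\wh w_k=\partial_u\wh\psi_k(\wh F_{Y,1};\wh\beta^D)$. The function $\wh\Sigma_k$ is $n$ times Greenwood's covariance function for $\wh F_{Y,k}$, plus the covariance function of $y\mapsto F_\epsilon(\wh H(y)-X^\top\wh\beta^D)$ under $X\sim\wh P_k$. We define
\begin{equation}\label{onestep}
\wh\beta^E=\wh\beta^D+\wh B\,\wh r(\wh\beta^D),\qquad \wh B=(\wh D^\top\wh\Omega^{-1}\wh D)^{-1}\wh D^\top\wh\Omega^{-1}.
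\end{equation}

\section{Consistency and asymptotic distribution}

The number of groups is fixed and $n$ tends to infinity. When the error distribution is unknown, its quartiles fix the origin and unit of $H$.

\begin{Lem}\label{le:cons}
Let $\mathcal N$ be a weakly compact set of laws that satisfy $\bH_2$ and have first and third quartiles $-1$ and $1$. If $F_\epsilon\in\mathcal N$ and $\bH_1$ holds, then $\wh\beta^D\to\beta$ almost surely. If $\beta\neq0$, then also $\wh F_\epsilon\to F_\epsilon$ uniformly on $\R$ and $\wh H\to H$ uniformly on $I$, almost surely.
\end{Lem}

\begin{The}\label{th:eff}
Suppose that $\bH_3$ holds, that $\beta$ is regular, and that $H(y')-H(y)\ge c(y'-y)$ for $y<y'$ in $I$ and some $c>0$. Then $\wh\beta^D-\beta$ and $\sup_I|\wh H-H|$ are $O_p(n^{-1/2})$, and
\[
\sqrt n\,(\wh\beta^E-\beta)\rightsquigarrow N(0,\Gamma)
\]
with $\Gamma$ positive definite. The estimator $\wh\beta^E$ is semiparametrically efficient in the model where $H$, the $P_k$ and the censoring distributions are unknown.
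\end{The}

\section{The particular case of a single covariate}

For $d=1$ and Gaussian errors, two different groups identify the regression function as well as the transformation.

\begin{Prop}\label{pr:mono}
Let $\epsilon\sim N(0,1)$ and $P_1\ne P_2$, and let $m$ be strictly increasing with $m(X)$ bounded below. Consider a compatible model with $\wt\epsilon\sim N(0,1)$, $\wt m$ nondecreasing and $\wt m(X)$ bounded below. Then, for some $b$, $\wt H=H+b$ on $I$ and $\wt m=m+b$ almost everywhere for each $P_k$.
\end{Prop}

For a linear predictor, a natural ordering of the groups removes all the exceptional sets of Proposition~\ref{pr:regular}.

\begin{Prop}\label{pr:mlr}
In the setting of Section~\ref{sec:known}, let $d=1$. Suppose that $P_1\ne P_2$ have densities $p_1,p_2$ with respect to a common measure, and that $p_1(x)p_2(x')\ge p_2(x)p_1(x')$ whenever $x<x'$. Then every $\beta\in\R$ is regular.
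\end{Prop}

\section{Bootstrapping for confidence intervals}

As in \citet{ABC}, we resample with replacement within each of the $2K$ cohorts, independently. Let $\wh r^{\,*}$ be computed from the resampled data, and put
\[
\beta^*=\wh\beta^D+\wh B\,\wh r^{\,*}(\wh\beta^D).
\]
Neither the minimization nor the matrix $\wh B$ has to be recomputed.

\begin{Prop}\label{pr:boot}
Under the assumptions of Theorem~\ref{th:eff}, the conditional law of $\sqrt n(\beta^*-\wh\beta^E)$ converges in probability to $N(0,\Gamma)$ in the Kolmogorov metric. The percentile interval for each component of $\beta$ has asymptotically its nominal level.
\end{Prop}

By Proposition~\ref{pr:regular}(a), this gives under $\bH_1$ a valid test of the absence of association in the Cox model.

\section{Discussion}

The design that identifies a linear regression from separate cohorts also identifies the scale on which the regression is linear. With a known error distribution, the unknown scale does not prevent estimation at the parametric rate.

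The results have limits. For an unknown error distribution we prove consistency but no rate. The argument uses analytic continuation, so we expect the rate to be slow. The errors of the Cox and proportional odds models do not belong to $\cE$. For these models, global identification is proved at $\beta=0$ under $\bH_1$, for generic designs, and for ordered groups with one covariate, rather than for every design satisfying $\bH_1$. Finally, the limit theorems are pointwise, and we have not studied their accuracy in small samples or for nearly identical groups.

\appendix

\section{Some classical theorems}

\begin{The}[\citealp{Polya}]\label{A:polya}
There is $c>0$ such that $M(R,A\circ p)\ge M(cM(R/2,p),A)$ for all entire $A,p$ with $p(0)=0$. If $A,p$ are entire and $A\circ p$ has finite order, then $p$ is a polynomial or $A$ has order zero.
\end{The}

\begin{The}[see \citealp{Boas}]\label{A:PL}
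\mbox{}
\begin{enumerate}
\item[(a)] (Phragm\'en--Lindel\"of) Let $A$ be holomorphic in a sector of opening $\pi/\alpha\le2\pi$, continuous up to its sides and bounded by $C$ on them. If its maximum modulus in the sector satisfies $\liminf_{R\to\infty} R^{-\alpha}\log M(R)\le0$, then $|A|\le C$ in the sector.
\item[(b)] (Hadamard) A nonzero entire function of order less than $\rho$ has modulus at least $\exp(-R^\rho)$ on some arbitrarily large circles $|z|=R$.
\item[(c)] \citep{AH} If $L\not\equiv0$ is bounded and holomorphic in the right half-plane, then $\lambda^{-1}\log|L(\lambda)|$ has a finite limit as $\lambda\to+\infty$ outside a set $E\subset[1,\infty)$ with $\int_Ed\lambda/\lambda<\infty$.
\end{enumerate}
\end{The}

A \emph{branch} is a germ of an injective holomorphic map $e:(\C,0)\to\C^2$ with nonconstant first coordinate, taken up to biholomorphic changes of parameter. Its \emph{center} is $e(0)$. The next statement is the construction of the analytic configurations of Weierstrass.

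\begin{The}[see \citealp{Weyl}, Chapter I]\label{A:weyl}
Every holomorphic germ $(\C,z_0)\to\C^2$ with nonconstant first coordinate can be written $e\circ a$, with $a$ holomorphic and $a(z_0)=0$, for a unique branch $e$. The local parameters $t\mapsto e(t+\cdot)$ make the set of branches a disjoint union of Riemann surfaces. On each of them the center map $\pi$ is holomorphic and nonconstant.
\end{The}

\begin{The}[\citealp{LS}; \citealp{Wellner}]\label{A:KM}
Under the sampling scheme of Section~\ref{sec:est}, with $F_{Y,k}$ continuous, the difference $\wh F_{Y,k}(y)-F_{Y,k}(y)$ is the sample mean of a centered, uniformly bounded function $\xi_k(y)$ of one observation, up to a remainder that is almost surely $O((n^{-1}\log n)^{3/4})$ uniformly on $I$. The bootstrap estimator has the same representation, with the mean over the resample and a remainder of this order in probability. The function $\xi_k(y)$ is the efficient influence function of $F_{Y,k}(y)$ in the nonparametric model. With $S_k=1-F_{Y,k}$,
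\[
\E\,\xi_k(y)\xi_k(y')=S_k(y)S_k(y')V_k(y\wedge y'),\qquad V_k(y)=\int_{-\infty}^y\frac{dF_{Y,k}(t)}{S_k(t)^2\,\mathbb P(T\ge t\mid G=k)} .
\]
\end{The}

These results are usually stated without a detection limit. They apply here because no censoring occurs before $\tau_0$, so that for $y\in I$ both $\wh F_{Y,k}(y)$ and $\xi_k(y)$ depend only on $(Z,\Delta)$.

\section{Proofs}

The letters $c$ and $C$ denote positive constants that may change from line to line. We begin with two lemmas.

\begin{Lem}\label{B:factor}
Let $F=(F_1,F_2)$ and $\wt F=(\wt F_1,\wt F_2)$ be pairs in $\cE$ whose P--P curves share an arc. Then $F=A\circ p$ and $\wt F=A\circ q$, where $A:\C\to\C^2$ is entire and $p,q$ are entire and real on $\R$.
\end{Lem}

\begin{proof}{of Lemma \ref{B:factor}}
The zeros of $F_1'$ and $\wt F_1'$ are isolated. We can therefore choose real $z_0,\wt z_0$ at which these derivatives do not vanish and such that $F(z_0)=\wt F(\wt z_0)$ is interior to the common arc. Near $\wt z_0$ the map $h=F_1^{-1}\circ\wt F_1$ is biholomorphic, and $\wt F=F\circ h$ by the identity theorem. Hence $F$ at $z_0$ and $\wt F$ at $\wt z_0$ define the same branch $e_0$.

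Let $\mathcal S$ be the connected Riemann surface of branches that contains $e_0$. Sending $z$ to the branch of $F$ at $z$ defines a map $F^\sharp:\C\to\mathcal S$ with $\pi\circ F^\sharp=F$. It is holomorphic, because in a local parameter it is the function $a$ of Theorem~\ref{A:weyl}. We define $\wt F^\sharp:\C\to\mathcal S$ in the same way.

The surface $\mathcal S$ is not compact, since $\pi$ is nonconstant. Its universal cover is not the disc, since $F^\sharp$ would then lift to a bounded nonconstant entire function. By uniformization there is a covering $\omega:\C\to\mathcal S$, and we may take $\omega(0)=e_0$. Let $p,q$ be the lifts of $F^\sharp,\wt F^\sharp$ with $p(z_0)=q(\wt z_0)=0$, and let $A=\pi\circ\omega$. Then $F=A\circ p$ and $\wt F=A\circ q$.

It remains to make $p$ and $q$ real. Complex conjugation acts on branches as an antiholomorphic involution $\iota$, with $\iota F^\sharp(z)=F^\sharp(\bar z)$ and $\iota\wt F^\sharp(z)=\wt F^\sharp(\bar z)$. It fixes $e_0$, so it preserves $\mathcal S$ and lifts to an antiholomorphic involution of $\C$ fixing $0$. Such a map has the form $w\mapsto e^{i\theta}\bar w$, and after a rotation of the coordinate $w$ it is $w\mapsto\bar w$. Uniqueness of lifts gives $\overline{p(z)}=p(\bar z)$ and $\overline{q(z)}=q(\bar z)$.
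\end{proof}

\begin{Lem}\label{B:growth}
Let $F=A\circ p\in\cE$, with $A,p$ scalar entire functions and $p$ real on $\R$. Then $p$ is affine or bounded on $\R$.
\end{Lem}

\begin{proof}{of Lemma \ref{B:growth}}
Since $F$ is injective on $\R$, so is $p$, and we may suppose that it increases. The function $A$ is real on the interval $p(\R)$, hence on $\R$. Suppose that $p(\R)$ is unbounded. Then $A$ is nonconstant and bounded on a half-line, so its order is at least $1/2$ by Theorem~\ref{A:PL}(a). By Theorem~\ref{A:polya}, $p$ is a polynomial. Its degree $N$ is odd and its leading coefficient $a$ is positive. Thus $p(\R)=\R$ and $|A|\le1$ on $\R$.

Suppose that $N\ge3$. For large $w$ in the closed upper half-plane, the equation $p(z)=w$ has a root $z(w)=(w/a)^{1/N}(1+o(1))$, with the principal determination. We have
\[
|A(w)|=|F(z(w))|\le C\exp\big(C|\mathrm{Im}\,z(w)|^3\big).
\]
Hence $A$ is of exponential type and, with $C_0$ independent of $\theta\in(0,\pi)$,
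\[
\limsup_{R\to\infty}R^{-1}\log|A(Re^{i\theta})|\le C_0\theta^3 .
\]
Given $\eta>0$, choose $\theta$ so small that $C_0\theta^3<\eta\sin\theta$. Then $A(w)e^{i\eta w}$ is bounded on the rays of arguments $0$, $\theta$ and $\pi$. The two sectors between these rays have openings less than $\pi$, so by Theorem~\ref{A:PL}(a) the function is bounded in the upper half-plane. By the same theorem it is then bounded there by $1$. Letting $\eta\to0$ and reflecting in $\R$, we get $|A|\le1$ on $\C$. This is impossible, so $N=1$.
\end{proof}

\begin{proof}{of Theorem \ref{th:rigid}}
We first prove the last assertion. Suppose that (ii) fails, and take $A,p,q$ from Lemma~\ref{B:factor}. The function $p$ is strictly monotone on $\R$. If it were bounded there, an affine change of its values would make it a distribution function, and (ii) would hold. So $p$ is affine by Lemma~\ref{B:growth}.

Then $A_1=F_1\circ p^{-1}$ maps bounded real intervals into compact subsets of $(0,1)$. Since $\wt F_1=A_1\circ q$ maps $\R$ onto $(0,1)$, the function $q$ is unbounded on $\R$, and is affine as well. Thus $\wt F=F\circ(p^{-1}\circ q)$, where the inner map is affine and necessarily increasing. Applied to $\wt F=F\circ h$, this also shows that (i) implies (ii).

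Assume (ii). Since $p$ is an increasing bijection from $\R$ to $(0,1)$, only the growth bound in (iii) needs proof. The function $p$ is nonconstant and bounded on $\R$. Theorem~\ref{A:PL}(a), applied in both half-planes, gives $\liminf R^{-1}\log M(R,p)>0$. P\'olya's inequality for $p-p(0)$ and $A_k(\cdot+p(0))$ then gives, for large $R$,
\begin{equation}\label{outer}
M(e^{cR},A_k)\le M(R,F_k).
\end{equation}
The right side is at most $Ce^{CR^3}$, which proves (iii).

Assume (iii). Let $q$ be a distribution function whose characteristic function has compact support. Then $|q(x+iy)|\le Ce^{C|y|}$, so $A_k\circ q\in\cE$. The homeomorphism $h_q=F_1^{-1}\circ A_1\circ q$ satisfies $F_k\circ h_q=A_k\circ q$ for $k=1,2$. If $h_q$ is affine for two choices of $q$, these choices differ by an affine change of variable. This is not the case for the densities proportional to $(\sin x/x)^2$ and $(\sin x/x)^4$, so (i) holds.
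\end{proof}

\begin{proof}{of Proposition \ref{pr:sharp}}
Let $a=2\rho/(3\rho-3)\in(2/3,1)$ and $b_j=j^{1/a}$, and put $g(w)=\prod_{j\ge1}\sin(w/b_j)/(w/b_j)$. The $j$th factor is bounded by $e^{|\mathrm{Im}\,w|/b_j}\min(1,b_j/|w|)$. Counting the indices with $b_j\le|w|/2$, we obtain
\[
|g(w)|\le C\exp(C|\mathrm{Im}\,w|-c|w|^a).
\]
Let $F_1$ have density proportional to $g^2$ and let $F_2(z)=F_1(\sqrt2z)$. Both belong to $\cE_1\subset\cE$.

For $z=x+iy$ we have $|\mathrm{Im}\,z^3|\le3|z|^2|y|$. The exponents $3a/2$ and $\rho$ are conjugate, so Young's inequality bounds the derivative of $F_k(z^3)$ by
\[
C|z|^2\exp(C|z|^2|y|-c|z|^{3a})\le C\exp(C|y|^\rho).
\]
Integration along vertical segments gives $F_k(z^3)\in\cE_\rho$.

If (ii) held, \eqref{outer} would make $A_1$ and $A_2$ polynomials. The exponential types of $F_2$ and $F_1$, which are positive and finite, would then have the rational ratio $\deg A_2/\deg A_1$. Their ratio is $\sqrt2$.
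\end{proof}

\begin{proof}{of Theorem \ref{th:scale}}
After a translation, $\mu_1$ and $\mu_2$ are carried by $[0,\infty)$, so $F_k\le F_\epsilon$. Suppose that (ii) holds. Each $A_k$ vanishes at $0$ and is positive on $(0,1]$. Label the groups so that the order $\nu$ of the zero of $A_1$ does not exceed that of $A_2$. There is a real $s$ such that $A_2(u)-sA_1(u)=O(u^{\nu+1})$, while $A_1(u)\ge cu^\nu$ on $[0,1]$. With $\kappa=1+1/\nu$ and $\sigma=\mu_2-s\mu_1$, we get
\begin{equation}\label{tail}
|F_\epsilon*\sigma|\le CF_1^\kappa\le CF_\epsilon^\kappa\quad\text{on }\R .
\end{equation}
The measure $\sigma$ is not zero, since $\mu_1$ and $\mu_2$ are different probability measures. Its Laplace transform $L(\lambda)=\int e^{-\lambda t}d\sigma(t)$ is therefore nonzero, bounded and holomorphic in the right half-plane.

For $\lambda>0$ put $\Psi(\lambda)=\lambda^{-1}\log\E e^{-\lambda\epsilon}$. Markov's inequality and Fubini's theorem give
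\begin{equation}\label{markov}
e^{-\lambda z}F_\epsilon(z)\le e^{\lambda\Psi(\lambda)},\qquad \int e^{-\lambda z}F_\epsilon(z)\,dz=\lambda^{-1}e^{\lambda\Psi(\lambda)} .
\end{equation}
Multiplying \eqref{tail} by $e^{-\kappa\lambda z}$ and integrating, we find
\[
\frac{|L(\kappa\lambda)|\,e^{\kappa\lambda\Psi(\kappa\lambda)}}{\kappa\lambda}\le C\int\big(e^{-\lambda z}F_\epsilon(z)\big)^\kappa dz\le\frac{C\,e^{\kappa\lambda\Psi(\lambda)}}{\lambda},
\]
so that
\[
\Psi(\kappa\lambda)-\Psi(\lambda)\le\frac{C-\log|L(\kappa\lambda)|}{\kappa\lambda}.
\]

Let $E$ be the set in Theorem~\ref{A:PL}(c). Since $\int_1^\kappa\sum_{j\ge0}\mathbf 1_E(\kappa^j\lambda)\,d\lambda/\lambda<\infty$, some sequence $\lambda_j=\kappa^j\lambda_0$ meets $E$ only finitely often. The increments of $\Psi$ along it are bounded above, so $\Psi(\lambda_j)\le C_1j$ for $j\ge1$ and some $C_1>0$. For $z\to-\infty$, take $j=\lfloor|z|/(2C_1)\rfloor$ in \eqref{markov}. This gives
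\[
F_\epsilon(z)\le\exp(-\lambda_j|z|/2)\le\exp(-e^{c|z|}).
\]
As $F_\epsilon$ is a nonzero entire function of finite order, this contradicts Theorem~\ref{A:PL}(b). Hence (ii) fails.

In a compatible model, the functions $\wt F_k$ belong to $\cE$ and $\wt F_k\circ\wt H=F_k\circ H$ on $I$. Theorem~\ref{th:rigid} gives $\wt F_1(az+b)=F_1(z)$, whence $\wt H=aH+b$ on $I$. For every $k\le K$ it follows that $\wt F_k(az+b)=F_k(z)$ on $H(I)$, and then on $\R$ by analyticity.
\end{proof}

\begin{proof}{of Theorem \ref{th:reg}}
Let $\phi_k$, $\phi_\epsilon$ and $\phi_{\wt\epsilon}$ be the characteristic functions of $P_k$, $\epsilon$ and $\wt\epsilon$. The $\phi_k$ are entire, and $\phi_\epsilon$ does not vanish near $0$. Hence $F_j=F_k$ if and only if $\mu_j=\mu_k$. By $\bH_1$, all the $\mu_k$ coincide only if $\beta=0$. By analyticity, $\beta=0$ is therefore equivalent to the equality of all the $F_{Y,k}$ on $I$. The same holds for $\wt\beta$. This settles the case $\beta=0$, in which $\mathbb P(Y\le y\mid X=x)=F_{Y,1}(y)$.

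If $\beta\ne0$, two of the $\mu_k$ differ and Theorem~\ref{th:scale} applies. After rescaling the second model we may suppose that $a=1$ and $b=0$, so that
\[
\phi_k(t\beta)\phi_\epsilon(t)=\phi_k(t\wt\beta)\phi_{\wt\epsilon}(t),\qquad t\in\R,\quad k\le K .
\]
Near $t=0$ the ratio $\phi_k(t\beta)/\phi_k(t\wt\beta)$ does not depend on $k$. Differentiating at $0$ shows that $(\beta-\wt\beta)^\top\E(X\mid G=k)$ does not depend on $k$, so $\wt\beta=\beta$ by $\bH_1$. The zeros of $t\mapsto\phi_1(t\beta)$ are isolated, so $\phi_{\wt\epsilon}=\phi_\epsilon$. The two models thus give the same function $F_\epsilon(H(y)-\beta^\top x)$ for $y\in I$.
\end{proof}

\begin{proof}{of Proposition \ref{pr:regular}}
Put $f_k(z)=\int f_\epsilon(z-\beta^\top x)\,dP_k(x)$ and $N_k(z)=\int xf_\epsilon(z-\beta^\top x)\,dP_k(x)$. Implicit differentiation gives
\begin{equation}\label{grad}
\nabla\psi_k(u;\beta)=(f_kN_1/f_1-N_k)(Q(u;\beta)).
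\end{equation}

(a) At $\beta=0$ this equals $f_\epsilon(Q(u;0))\{\E(X\mid G=1)-\E(X\mid G=k)\}$. By $\bH_1$, some $d\times d$ minor of $(\nabla\psi_k(1/2;\beta))_k$ is nonzero at $\beta=0$. It is analytic in $\beta$, so its zero set is closed and null. This proves the assertions on (R2).

If $\psi_k(\cdot\,;\gamma)=\psi_k(\cdot\,;0)$ for all $k$, the $F_k(\cdot\,;\gamma)$ coincide, and $\gamma=0$ as in the preceding proof. For general $\beta$, the equalities in (R1) say that $\gamma$, $F_\epsilon$ and $\wt H=Q(F_{Y,1};\gamma)$ form a compatible model. If $\bH_2$ holds and $\beta\ne0$, Theorem~\ref{th:reg} gives $\gamma=a\beta$ and $\epsilon\overset d=a\epsilon+b$. Comparing interquartile ranges gives $a=1$.

(b) Consider the two families of kernels
\begin{align*}
\Lambda_\theta(u,x)&=F_\epsilon(Q(u;\beta)-\beta^\top x)-F_\epsilon(Q(u;\gamma)-\gamma^\top x),&&\theta=(\beta,\gamma),\ \beta\ne0,\ \gamma\ne\beta,\\
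\Lambda_\theta(u,x)&=f_\epsilon(Q(u;\beta)-\beta^\top x)\,\delta^\top(\nabla Q(u;\beta)-x),&&\theta=(\beta,\delta),\ \beta\ne0,\ \delta\ne0 .
\end{align*}
They do not depend on $P_2$. A nonzero $\beta$ fails to be regular exactly when, for some such $\theta$,
\begin{equation}\label{bad}
\int\Lambda_\theta(u,x)\,dP_2(x)=0\quad\text{for all }u\in(0,1).
\end{equation}

We claim that, for each $\theta$, the functions $\Lambda_\theta(u,\cdot)$ span an infinite-dimensional space on $\mathcal X$. Otherwise, by analyticity, their span on $\R^d$ is finite-dimensional. It stays so after differentiation in a fixed direction and restriction to a line parametrized by $s=\beta^\top x$. Write $v=Q(u;\beta)$. There are four cases.
\begin{itemize}
\item If $\gamma$ is zero or not parallel to $\beta$, differentiating along a line on which $\gamma^\top x=0$ gives, up to sign, $f_\epsilon(v-s)$.
\item If $\gamma=\lambda\beta$ with $\lambda\notin\{0,1\}$, differentiating in $s$ gives, up to sign, $f_\epsilon(v-s)-\lambda f_\epsilon(Q(u;\gamma)-\lambda s)$.
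\item If $\delta$ is not parallel to $\beta$, differentiating in a direction $e$ with $\beta^\top e=0$ and $\delta^\top e=-1$ gives $f_\epsilon(v-s)$.
\item If $\delta$ is parallel to $\beta$, a multiple of the kernel is $f_\epsilon(v-s)(v-s+a_u)/(1+|a_u|)$ for some real $a_u$.
\end{itemize}
As $u\to1$, each of these families tends to zero in $L^1$ of every bounded interval. Its norms in $L^1(\R)$ are nevertheless bounded below. This is clear in the first and third cases, and in the fourth it follows from the linear independence of $f_\epsilon(t)$ and $tf_\epsilon(t)$. In the second case the norm is $2$ if $\lambda<0$. If $\lambda>0$, it is the $L^1$ distance between the densities of $\epsilon$ and of a translate of $\epsilon/\lambda$, a positive continuous function of the translation with limit $2$ at infinity. No such family lies in a finite-dimensional subspace of $L^1(\R)$, and the claim follows.

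Fix $\theta_0$ and let $N=2d+1$. By the claim there are $u_1,\ldots,u_N$ and $x_0,\ldots,x_N\in\mathcal X$ such that the vectors $(1,\Lambda_\theta(u_1,x_i),\ldots,\Lambda_\theta(u_N,x_i))$, $0\le i\le N$, are linearly independent at $\theta=\theta_0$. They remain so on a closed ball $\mathcal B$ around $\theta_0$. The laws $P_2$ that satisfy \eqref{bad} for some $\theta\in\mathcal B$ form a weakly closed set, by compactness.

This set has empty interior. Indeed, take any $P_2$ and $t\in(0,1)$, and let $P^a$ be $(1-t)P_2$ plus masses $ta_i$ at the points $x_i$, with $\sum_i a_i=1$. For each $\theta\in\mathcal B$, exactly one vector $a(\theta)$ makes $P^a$ satisfy \eqref{bad} at $u_1,\ldots,u_N$. The map $a(\cdot)$ is smooth from dimension $2d$ into an affine space of dimension $2d+1$, so its image is null. Some $a$ with positive entries avoids this image, and $t$ may be arbitrarily small. Countably many balls $\mathcal B$ cover both families, and Baire's theorem concludes the proof.
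\end{proof}

\begin{proof}{of Lemma \ref{le:cons}}
Almost surely, $\wh P_k\to P_k$ weakly and $\wh F_{Y,k}\to F_{Y,k}$ uniformly on $I$. Fix such an outcome, and let $(\gamma_n,F^n)\to(\gamma,F)$ in $\Theta\times\mathcal N$. The fitted distribution functions $\int F^n(\cdot-\gamma_n^\top x)\,d\wh P_k(x)$ converge weakly to continuous, strictly increasing limits. They therefore converge uniformly, and their inverses converge locally uniformly. So the criterion at $(\gamma_n,F^n)$ tends to its population value at $(\gamma,F)$, and the same holds along subsequences.

The population value at the true parameter is zero. Every limit point of $(\wh\beta^D,\wh F_\epsilon)$ thus defines a compatible model, and Theorem~\ref{th:reg} applies. If $\beta\ne0$, the quartiles force $a=1$ and $b=0$. Compactness gives the convergence of the estimators, and that of $\wh H$ follows from the convergence of the inverses.
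\end{proof}

\begin{proof}{of Theorem \ref{th:eff}}
Let $O_i$ collect the $i$th unit of each of the $2K$ cohorts, so that $O_1,\ldots,O_n$ are independent and identically distributed. Write $\mathbb P_n$ for their empirical mean and $X^k$ for the covariate from group $k$. We use $f_k,N_k$ from \eqref{grad}, and put $z=H(y)$ and $w_k(y)=f_k(z)/f_1(z)$.

\emph{Step 1: expansion of the residuals.} The functions $x\mapsto F_\epsilon(z-\gamma^\top x)$ and their derivatives in $(z,\gamma)$, with $(z,\gamma)$ in a compact set, form Lipschitz parametric classes. These are Donsker \citep[Example 19.7]{vdV}. Since $\partial_zF_1(z;\gamma)$ is bounded below on compact sets, $\wh Q-Q$, $\wh\psi_k-\psi_k$ and their derivatives up to order two are $O_p(n^{-1/2})$, locally uniformly on $(0,1)\times\R^d$. Put
\[
U_k(y)=\wh F_{Y,k}(y)-\int F_\epsilon(z-\beta^\top x)\,d\wh P_k(x)=O_p(n^{-1/2}).
\]
Taylor's formula gives $\wh Q(\wh F_{Y,1}(y);\beta)=z+U_1(y)/f_1(z)+O_p(n^{-1})$, and then $\wh r_k(\cdot\,;\beta)=U_k-w_kU_1+O_p(n^{-1})$. By Theorem~\ref{A:KM}, uniformly on $I$,
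\begin{equation}\label{lin}
\wh r_k(y;\beta)=\mathbb P_n\zeta_k(y)+O_p(n^{-2/3}),
\end{equation}
where $\zeta_k=\chi_k-w_k\chi_1$ and $\chi_k(y)=\xi_k(y)-F_\epsilon(z-\beta^\top X^k)+F_{Y,k}(y)$.

\emph{Step 2: the preliminary estimator.} Let $r_k$ be the population version of $\wh r_k$. By (R1), (R2) and compactness, the $L^2(I)$ norm of $(r_k(\cdot\,;\gamma))_k$ is at least $c\|\gamma-\beta\|$ on $\Theta$. Since $\wh r_k-r_k=O_p(n^{-1/2})$ uniformly on $I\times\Theta$, we get $\wh\beta^D-\beta=O_p(n^{-1/2})$. The same rate follows for $\wh H$.

\emph{Step 3: the correction.} Let $\zeta_J$ be the vector of the $\zeta_k(y_j)$, let $\Omega_J$ be its covariance matrix, and let $D_J$ and $B_J$ be the population versions of $\wh D$ and $\wh B$. By independence of the cohorts, $\Omega_J$ dominates the block diagonal covariance matrix of the $\xi_k(y_j)$, $k\ge2$. Set $V_k(y_{-1})=0$. The assumption on $H$ gives $V_k(y_j)-V_k(y_{j-1})\ge c/J$, so that for any vector $a$,
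\[
\sum_{i,j}a_ia_jV_k(y_i\wedge y_j)=\sum_j\{V_k(y_j)-V_k(y_{j-1})\}\Big(\sum_{i\ge j}a_i\Big)^2\ge\frac{c}{4J}\|a\|^2 .
\]
As $S_k$ is bounded below on $I$ and $\Omega_J$ has bounded entries, the eigenvalues of $\Omega_J$ lie in $[c/J,CJ]$. The grids are nested and their union is dense. By (R2), there is therefore $J_0$ such that $D_J^\top D_J\ge D_{J_0}^\top D_{J_0}>0$ for $J\ge J_0$.

The entries of $\wh D-D_J$ and $\wh\Omega-\Omega_J$ are uniformly $O_p(n^{-1/2})$. This follows from Steps 1 and 2 and, for Greenwood's estimator of $V_k$, from an integration by parts, its denominators being bounded below in probability on $I$. Hence $\|B_J\|=O(J^C)$ and $\|\wh B-B_J\|=O_p(J^Cn^{-1/2})$. Moreover $\wh B\wh D$ is the identity, and
\[
\wh r(\wh\beta^D)=\wh r(\beta)-\wh D(\wh\beta^D-\beta)+O_p(J/n).
\]
Since $J=O(\log n)$, \eqref{onestep} and \eqref{lin} give
\begin{equation}\label{alin}
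\wh\beta^E-\beta=\mathbb P_n\varphi_J+o_p(n^{-1/2}),\qquad\varphi_J=B_J\zeta_J .
\end{equation}

\emph{Step 4: the tangent space.} Let $\mathcal H$ be the closed space of scores obtained by varying all the $P_k$ and $F_{Y,k}$ freely. The scores of the censoring distributions are orthogonal to it and play no further role. A perturbation $\dot F_k$ of $F_{Y,k}$ has score $\dot F_k(\tau_0)/F_{Y,k}(\tau_0)$ when $Z=\tau_0$, score $(d\dot F_k/dF_{Y,k})(Z)$ at any other observation with $\Delta=1$, and score $-\dot F_k(Z)/S_k(Z)$ when $\Delta=0$. The $L^2$ norm of this score is equivalent to the Sobolev norm $W^{1,2}$ of $\dot F_k$, viewed as a function of $z\in H(I)$.

We may therefore write an element of $\mathcal H$ as $v=(b_k,\dot F_k)_{k\le K}$, with $b_k\in L^2(P_k)$ centered and $\dot F_k\in W^{1,2}$. By Theorem~\ref{A:KM}, $\chi_k(y)\in\mathcal H$ and
\[
\langle v,\chi_k(y)\rangle=\dot F_k(y)-\int F_\epsilon(z-\beta^\top x)\,b_k(x)\,dP_k(x).
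\]
Consider the submodels $\beta+t\delta$, $(1+tb_k)P_k$, $H+t\eta(H)$, with $b_k$ bounded and $\eta$ smooth with compact support. They are differentiable in quadratic mean, and their scores satisfy
\begin{equation}\label{tangent}
\langle v,\chi_k(y)\rangle=\eta(z)f_k(z)-\delta^\top N_k(z),\qquad k\le K,\ y\in I .
\end{equation}
Eliminating $\eta$ with \eqref{grad} gives
\begin{equation}\label{constraint}
\langle v,\zeta_k(y)\rangle=\delta^\top\nabla\psi_k(F_{Y,1}(y);\beta),\qquad k\ge2,\ y\in I .
\end{equation}
This identity is the derivative of $F_{Y,k}=\psi_k(F_{Y,1};\beta)$, so it holds along every differentiable submodel. Conversely, if $v\in\mathcal H$ satisfies \eqref{constraint}, the equation \eqref{tangent} for $k=1$ defines $\eta\in W^{1,2}$, and \eqref{tangent} then holds for every $k$. Approximating $\eta$ and the $b_k$ shows that $v$ is a limit of scores of the submodels above.

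Let $\mathcal T_J=\{v\in\mathcal H:\langle v,\zeta_J\rangle=D_J\delta\text{ for some }\delta\}$. These closed subspaces decrease, and for $J\ge J_0$ the vector $\delta=\delta(v)$ is unique. By continuity in $y$, their intersection $\mathcal T$ consists of the solutions of \eqref{constraint}. It is thus the closed tangent space of the model.

\emph{Step 5: efficiency.} We have $\E\zeta_J\varphi_J^\top=D_J(D_J^\top\Omega_J^{-1}D_J)^{-1}$, so the components of $\varphi_J$ belong to $\mathcal T_J$. For $v\in\mathcal T_J$ we have $\langle v,\varphi_J\rangle=B_JD_J\delta(v)=\delta(v)$. Hence $\varphi_J$ is the orthogonal projection of $\varphi_{J_0}$ on $\mathcal T_J$, and it converges in $L^2$ to the projection $\varphi$ on $\mathcal T$.

The limit represents $\delta$ on $\mathcal T$, so it is the efficient influence function. Since every $\delta\in\R^d$ occurs, $\Gamma=\E\varphi\varphi^\top$ is positive definite. Finally $\sqrt n\,\mathbb P_n(\varphi_J-\varphi)\to0$ in $L^2$, so \eqref{alin} holds with $\varphi$ in place of $\varphi_J$. The central limit theorem and Lemma 25.23 of \citet{vdV} complete the proof.
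\end{proof}

\begin{proof}{of Proposition \ref{pr:mono}}
As $m$ is injective, $\mu_1\ne\mu_2$ and Theorem~\ref{th:scale} applies. In every group,
\[
\E e^{it\wt m(X)}\,e^{-t^2/2}=\E e^{it(am(X)+b)}\,e^{-a^2t^2/2}.
\]
If $a>1$, then $\wt m(X)$ has a Gaussian component, and if $a<1$, then $m(X)$ has one. Both variables are bounded below, so $a=1$. Thus $\wt m(X)$ and $m(X)+b$ have the same law. Composed with the quantile function of $P_k$, the nondecreasing functions $\wt m$ and $m+b$ both equal the quantile function of this law almost everywhere. They therefore agree $P_k$-almost everywhere.
\end{proof}

\begin{proof}{of Proposition \ref{pr:mlr}}
Let $W$ be the distribution function of the difference of two independent errors. Its density $W'$ is even, positive, bounded and continuous. For independent $X^1\sim P_1$ and $X^2\sim P_2$,
\[
\int_0^1\psi_2(u;\beta)\,du=\E\,W(\beta(X^1-X^2)).
\]
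The derivative of the right side in $\beta$ is
\[
-\iint_{x<x'}(x'-x)\,W'(\beta(x'-x))\,\{p_1(x)p_2(x')-p_2(x)p_1(x')\},
\]
where the integral is taken with respect to the product of the dominating measures. It is negative, because the term in braces is nonnegative and vanishes almost everywhere only if $P_1=P_2$. This gives (R1). By \eqref{grad} and Fubini's theorem, $\int_0^1\nabla\psi_2(u;\beta)\,du=\int(f_2N_1-f_1N_2)\,dz$ equals the same negative number. This gives (R2).
\end{proof}

\begin{proof}{of Proposition \ref{pr:boot}}
Orders in probability now refer to the data and the resampling jointly. The bootstrap empirical processes over the Donsker classes of Step 1 are bounded in probability \citep[Theorem 23.7]{vdV}. Together with Theorem~\ref{A:KM}, this shows that \eqref{lin} holds for $\wh r_k^{\,*}$ with the resampled mean $\mathbb P_n^*$. It also shows that $\nabla(\wh r^{\,*}_k-\wh r_k)=O_p(n^{-1/2})$ uniformly near $\beta$. Replacing $\wh\beta^D$ by $\beta$ in $\wh r_k^{\,*}-\wh r_k$ therefore costs $O_p(n^{-1})$, and the bounds of Step 3 give
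\[
\beta^*-\wh\beta^E=\wh B\{\wh r^{\,*}(\wh\beta^D)-\wh r(\wh\beta^D)\}=(\mathbb P_n^*-\mathbb P_n)\varphi_J+o_p(n^{-1/2}).
\]

Every element of $\mathcal H$ is a sum of $2K$ centered terms, one for each cohort. Hence the second moment of $\sqrt n(\mathbb P_n^*-\mathbb P_n)(\varphi_J-\varphi)$ is at most $\E\|\varphi_J-\varphi\|^2$, which tends to zero. The central limit theorem for bootstrap means \citep[Theorem 23.4]{vdV}, applied in each cohort, shows that $\sqrt n(\mathbb P_n^*-\mathbb P_n)\varphi$ has conditional limit $N(0,\Gamma)$. This limit has a continuous distribution function, which gives convergence in the Kolmogorov metric. It is also symmetric, which gives the validity of percentile intervals \citep[Lemma 23.3]{vdV}.
\end{proof}

\end{document}
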